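\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bW}{\bm{W}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bv}{\bm{\vartheta}}
\newcommand{\bT}{\bm{\Theta}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\DP}{\operatorname{DP}}
\newcommand{\done}{\hfill$\square$\par\medskip}

\title{\bf Convergence of Neural Network Machine Regression:\\ A Short Proof and the Conditions It Requires}
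\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Zhang, Zhou and Song for Neural Network Machine Regression (NNMR). The theorem bounds both the distance from the fitted parameters to the optimal set and the size of the gates on unimportant inputs. It is false as printed. We prove both bounds, at the stated rates, under two conditions that the original proof uses but the statement omits: quadratic growth of the risk for the first bound, and a positive gate penalty for the second. A one-neuron example shows that neither condition can be dropped. The proof consists of one symmetrization lemma and one deterministic inequality. It uses no truncation, Bernstein inequality, contraction principle or structural result about optimal networks. It also covers approximate minimizers and, under a condition on the design, networks with constrained weights.
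\end{abstract}

\section{Introduction}

When a regression has many candidate predictors, a fitted model is most useful if it also indicates which of them matter. The LASSO \citep{tibshirani} does this for linear models. For neural networks the corresponding theory is harder, since selection concerns the parameters, and many parameter values describe the same function.

One approach multiplies each input by a penalized gate \citep{li}. Another penalizes the first-layer weights in groups \citep{feng,dinh}. The NNMR estimator of \citet{zhang} combines gates with a penalty that pulls the later layers toward the identity. Their main result, Theorem~3.1, gives one rate for the squared distance to the set of optimal parameters and for the squared norm of the unimportant gates.

Their proof has a probabilistic part and a geometric part. The first follows the route of \citet{gyorfi} and \citet{jiao}: it truncates the response, introduces a regression function for the truncated problem, applies Bernstein's inequality over a cover, and integrates the tail. The second resembles the argument of \citet{dinh}. It compares the estimator with the nearest optimal parameter, and then treats the gates through a second comparison and a lemma on the structure of the optimal set. Midway, the proof invokes a quadratic growth condition that is not among the hypotheses. Its last step also needs the gate penalty to be nonzero.

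A different route to fast rates is the offset symmetrization of \citet{liang}, developed further by \citet{kanade} and applied to deep networks by \citet{duan}. In \citet{liang}, the risk bound in expectation assumes bounded responses and uses two contraction arguments, while the bound for unbounded responses assumes a lower isometry property. Our lemma uses their symmetrization and their exponential bound for finite classes. We keep the loss inside the signed sum and condition on the data, which makes those further tools unnecessary.

This paper makes three contributions. First, we derive both NNMR bounds from a single inequality, under the two conditions just mentioned. The inequality comes from moving scale out of the gates and into the unpenalized first layer. That this operation defeats an $L_1$ penalty on gates is known; see \citet[Section~6.5]{dona} and the regularization of the weights in \citet{li}.

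Second, we treat networks whose weights are constrained, so that this rescaling is unavailable. The unimportant inputs are then frozen and absorbed into the first bias. This adapts to misspecified networks the step in which \citet{dinh} set the irrelevant weights to zero.

Third, we show that both printed bounds can fail under the printed hypotheses. The literal statement therefore has no proof, and what we prove is the statement with its two omitted conditions restored.

\section{Methodology}

Let $(\bX_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(\bX,Y)\in[0,1]^p\times\mathbb{R}$, and let $g^*(\bx)=\E(Y\mid\bX=\bx)$. Write $\bx=(\bx^s,\bx^c)$, where $g^*$ depends only on the $d$ important coordinates $\bx^s$. The population and empirical risks are
\[
\cR(g)=\E\{Y-g(\bX)\}^2,\qquad \cR_n(g)=\frac1n\sum_{i=1}^n\{Y_i-g(\bX_i)\}^2 .
\]
The corresponding excess risks are
\[
\cE(g)=\cR(g)-\cR(g^*)=\E\{g(\bX)-g^*(\bX)\}^2,\qquad \cE_n(g)=\cR_n(g)-\cR_n(g^*).
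\]

\subsection{Neural Network}

Consider $\cD$ hidden layers of width $\cW$, with affine maps $h_l(\bm{u})=\bW_l\bm{u}+c_l$ and activation $\sigma(u)=u_+=\max(u,0)$. Collect the weights in $\bt=(\bW_l,c_l)_{l=0}^{\cD}$, let $\ba=(\ba_s,\ba_c)\in\mathbb{R}^p$ be the gates, and put $\bv=(\ba,\bt)$. With $\odot$ denoting the coordinatewise product, the gated network is
\[
g_{\bv}(\bx)=h_{\cD}\circ\sigma\circ h_{\cD-1}\circ\cdots\circ\sigma\circ h_0(\ba\odot\bx).
\]
Let $\cP=\{\bv:\|g_{\bv}\|_\infty\le\cB\}$, the supremum being over $[0,1]^p$. We fit over a set $\cK\subseteq\cP$ and write $\cG=\{g_{\bv}:\bv\in\cK\}$. \citet{zhang} place no bound on the weights, so their setting is $\cK=\cP$.

\subsection{Variable Selection}

For $\lambda_1,\lambda_2\ge0$, the NNMR objective is
\[
\cL_n(\bv)=\cR_n(g_{\bv})+\lambda_1\|\ba\|_1+\lambda_2\DP(\bt),\qquad
\DP(\bt)=\sum_{l=1}^{\cD}\bigl(\|\bW_l-\bm{I}\|_1+\|c_l\|_1\bigr).
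\]
The norms are entrywise, and $\bm{I}$ is the identity of the appropriate, possibly rectangular, shape. We study any measurable $\hat\bv=(\hat\ba,\hat\bt)\in\cK$ satisfying
\begin{equation}\label{eq:est}
\cL_n(\hat\bv)\le\inf_{\bv\in\cK}\cL_n(\bv)+\eta
\end{equation}
for a deterministic tolerance $\eta\ge0$, and write $\hat g=g_{\hat\bv}$. The original estimator has $\eta=0$. We allow $\eta>0$ because the infimum need not be attained.

The depth penalty does not involve $(\bW_0,c_0)$, so the following two operations leave it unchanged. \emph{Rescaling} by $t>0$ replaces $(\ba,\bW_0)$ with $(t\ba,\bW_0/t)$ and preserves $g_{\bv}$. \emph{Freezing} at $\bz\in[0,1]^{p-d}$ adds $\bW_0(\bm{0},\ba_c\odot\bz)$ to $c_0$ and then sets $\ba_c=\bm{0}$. The frozen parameter $\bv^{\bz}$ satisfies $g_{\bv^{\bz}}(\bx)=g_{\bv}(\bx^s,\bz)$. Both operations map $\cP$ into itself.

\section{Theory}

Let $\bT$ be the set of minimizers of $\cR(g_{\bv})$ over $\cK$. As in \citet{zhang}, it is taken to be nonempty, $g^*_{\cG}$ denotes any of the corresponding networks, and
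\[
d(\bv,\bT)=\inf_{\bv'\in\bT}\|\bv-\bv'\|_2^2 .
\]
Let $\cN_{2n}$ be the largest sup-norm covering number, at radius $1/n$, of the restriction of $\cG$ to $2n$ points. We take $n\ge2$ and $\cN_{2n}\ge2$; for $\cK=\cP$ the latter holds as soon as $n\cB>1$. Put
\[
A_n=\cR(g^*_{\cG})-\cR(g^*),\qquad r_n=\frac{\log^2n\,\log\cN_{2n}}{n}+A_n .
\]
We write $a\preceq b$ if $a\le Cb$, where $C$ depends only on the constants in the hypotheses, and $a\simeq b$ if also $b\preceq a$. Consider the following conditions.

\begin{itemize}
\item[(C1)] The number $d$ is fixed, and omitting any one important predictor changes the conditional mean of $Y$ by at least a fixed positive amount.
\item[(C2)] The response is sub-Gaussian: $\E\exp(Y^2/K^2)\le2$ for a constant $K$.
\item[(C3)] The function $g^*$ and all members of $\cG$ are bounded in absolute value by $\cB$.
\item[(C4)] For a constant $\kappa$, $\E[d(\hat\bv,\bT)]\le\kappa\,\E[\cR(\hat g)-\cR(g^*_{\cG})]$.
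\end{itemize}

Theorem~3.1 of \citet{zhang} assumes (C1)--(C3), $\lambda_1^2\preceq r_n/d$ and $\lambda_2^2\preceq r_n/(\cW^2\cD)$. It asserts that $\E[d(\hat\bv,\bT)]$ and $\E\|\hat\ba_c\|_2^2$ are at most a constant times
\begin{equation}\label{eq:printed}
\frac{\log^2n\,\log\cN_{2n}}{n}+A_n\log^2n .
\end{equation}
Condition (C4) is the inequality that their proof introduces immediately after bounding the term $I_{11}$. Since $r_n$ is at most a constant times \eqref{eq:printed}, the case $\eta=0$ of the next theorem gives both of their conclusions.

\begin{theorem}\label{th:main}
Let $\cK$ be $\cP$, or any subset of $\cP$ closed under rescaling.
\begin{itemize}
\item[(i)] If (C2)--(C4) hold, $\lambda_2^2\preceq r_n/(\cW^2\cD)$ and $\eta\preceq r_n$, then $\E[d(\hat\bv,\bT)]\preceq r_n$.
\item[(ii)] If $\lambda_1>0$ and $\eta\preceq\lambda_1\sqrt{r_n}$, then $\E\|\hat\ba_c\|_2^2\preceq r_n$.
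\end{itemize}
\end{theorem}

Neither (C1), nor an upper bound on $\lambda_1$, nor a restriction on $p$ is needed. The proof works with $r_n$ replaced throughout by any sequence of order at least $n^{-1}\log n\log\cN_{2n}+A_n$, so a logarithm can be saved.

The two restored conditions cost no valid case of the printed theorem, in the following sense. The proof of (i) uses (C4) only through its consequence
\begin{equation}\label{eq:weak}
\E[d(\hat\bv,\bT)]\preceq\E\,\cE(\hat g)+r_n ,
\end{equation}
and \eqref{eq:weak} is implied by the conclusion of (i). Taking \eqref{eq:printed} for $r_n$, the proof thus applies whenever the first printed bound is true. As for (ii), when $\lambda_1=0$ any minimizer over $\cP$ can be rewritten with arbitrary nonzero gates by adjusting the columns of $\bW_0$. No bound on $\hat\ba_c$ can then hold for all minimizers.

Part (ii) holds because rescaling makes \emph{every} gate small. To distinguish the important gates from the others one must constrain the weights. The same argument handles this case under one more condition, in which $P_{\bX}$ and $P_{\bX^s}$ denote the laws of $\bX$ and $\bX^s$.

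\begin{itemize}
\item[(C5)] The set $\cK$ is closed under freezing, and $P_{\bX^s}\otimes\nu\le\rho P_{\bX}$ for a constant $\rho$ and some probability measure $\nu$ on $[0,1]^{p-d}$.
\end{itemize}

The first requirement permits arbitrary constraints on $\bW_0,\dots,\bW_{\cD}$ and $c_1,\dots,c_{\cD}$. The second holds with $\rho=1$ if $\bX^s$ and $\bX^c$ are independent. It also holds if the conditional density of $\bX^c$ given $\bX^s$ is at least $1/\rho$.

\begin{theorem}\label{th:con}
Suppose that (C2)--(C5) hold, $\lambda_1^2\preceq r_n/d$, $\lambda_2^2\preceq r_n/(\cW^2\cD)$ and $\eta\preceq r_n$. Then
\[
\E[d(\hat\bv,\bT)]\preceq r_n,\qquad \lambda_1^2\,\E\|\hat\ba_c\|_1^2\preceq r_n^2 .
\]
In particular, $\E\|\hat\ba_c\|_2^2\preceq r_n$ when $d$ is fixed and $\lambda_1^2\simeq r_n/d$.
\end{theorem}

\section{Counterexample}

Take $p=2$ and $d=\cW=\cD=\cB=1$. Let $X_{[1]}$ be uniform on $[0,\frac14]\cup[\frac34,1]$, let $X_{[2]}$ be an independent uniform variable on $[0,1]$, and let $Y=X_{[1]}-\frac12$. Let $\cP_1$ consist of the parameters in $\cP$ for which the entries of $\bW_0$ lie in $[-1,1]$.

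Since $|g^*(\bX)-\E(Y\mid X_{[2]})|\ge\frac14$, condition (C1) holds. For both $\cK=\cP$ and $\cK=\cP_1$, so do (C2), (C3) and (C5), and $A_n=0$.

\begin{proposition}\label{pr:ex}
In this model, let $n\ge256$, $\lambda_2=n^{-1/2}$ and $\eta\le1/n$. The rate \eqref{eq:printed} is $O(\log^3n/n)$, and the following hold.
\begin{itemize}
\item[(i)] If $\cK=\cP$ and $\lambda_1\ge0$, or if $\cK=\cP_1$ and $\lambda_1=\lambda_2$, then every estimator satisfying \eqref{eq:est} has $\E[d(\hat\bv,\bT)]\ge n^{-1/2}/576$.
\item[(ii)] If $\cK=\cP$ and $\lambda_1=0$, then every sample admits an exact minimizer with $\hat\ba=(1,1)$.
\item[(iii)] If $\cK=\cP$ and $\lambda_1>0$, then the probability that an exact minimizer exists tends to zero.
\end{itemize}
\end{proposition}

The choice $\lambda_1=0$, $\lambda_2=n^{-1/2}$ meets the printed hypotheses, so (i) and (ii) refute both printed bounds. By (i), making both penalties positive and bounding the first-layer weights does not remove the need for (C4).

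\section{Discussion}

The NNMR theorem rests on a uniform comparison of the empirical and population excess risks, and on the freedom to alter the first layer without changing the depth penalty. Quadratic growth then converts the risk bound into a bound on the parameters. It remains an assumption here, as in the original proof, and Proposition~\ref{pr:ex} shows that it can fail for a single correctly specified neuron.

The gate bound should be interpreted with care. On $\cP$ with $\lambda_1>0$, an exact minimizer has $\hat\ba=\bm{0}$ whenever it exists. The selection consistency claimed in Corollary~3.2 of \citet{zhang} therefore cannot hold in that setting. Theorem~\ref{th:con} gives a gate bound that does not depend on this degeneracy.

\begin{thebibliography}{99}

\bibitem[Dinh and Ho(2020)]{dinh}
Dinh, V. and Ho, L. S. T. (2020). Consistent feature selection for analytic deep neural networks. \emph{Advances in Neural Information Processing Systems} 33. arXiv:2010.08097.

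\bibitem[Don\`a and Gallinari(2021)]{dona}
Don\`a, J. and Gallinari, P. (2021). Differentiable feature selection, a reparameterization approach. arXiv:2107.10030.

\bibitem[Duan et~al.(2023)]{duan}
Duan, C., Jiao, Y., Kang, L., Lu, X. and Yang, J. Z. (2023). Fast excess risk rates via offset Rademacher complexity. \emph{Proceedings of Machine Learning Research} 202, 8697--8716.

\bibitem[Feng and Simon(2017)]{feng}
Feng, J. and Simon, N. (2017). Sparse-input neural networks for high-dimensional nonparametric regression and classification. arXiv:1711.07592.

\bibitem[Gy\"orfi et~al.(2002)]{gyorfi}
Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

\bibitem[Jiao et~al.(2023)]{jiao}
Jiao, Y., Shen, G., Lin, Y. and Huang, J. (2023). Deep nonparametric regression on approximate manifolds: Nonasymptotic error bounds with polynomial prefactors. \emph{Annals of Statistics} 51, 691--716.

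\bibitem[Kanade et~al.(2022)]{kanade}
Kanade, V., Rebeschini, P. and Va\v{s}kevi\v{c}ius, T. (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

\bibitem[Li et~al.(2016)]{li}
Li, Y., Chen, C.-Y. and Wasserman, W. W. (2016). Deep feature selection: Theory and application to identify enhancers and promoters. \emph{Journal of Computational Biology} 23, 322--336.

\bibitem[Liang et~al.(2015)]{liang}
Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. \emph{Conference on Learning Theory}. arXiv:1502.06134.

\bibitem[Tibshirani(1996)]{tibshirani}
Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{Journal of the Royal Statistical Society, Series B} 58, 267--288.

\bibitem[Zhang et~al.(2026)]{zhang}
Zhang, J., Zhou, L. and Song, P. (2026). Neural Network Machine Regression (NNMR): A deep learning framework for uncovering high-order synergistic effects. arXiv:2602.02172.

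\end{thebibliography}

\section*{Appendix}

\subsection*{Proofs of Theorems}

Write $\Delta=d(\hat\bv,\bT)^{1/2}$ and $\|U\|_{L^2}=(\E U^2)^{1/2}$. Under (C2) and (C3), Lemma~\ref{le:iso} below provides a random variable $Z\ge0$ with $\|Z\|_{L^2}\preceq r_n$ such that
\begin{equation}\label{eq:iso}
\tfrac12\cE(g)-Z\le\cE_n(g)\le\tfrac32\cE(g)+Z\qquad\text{for all }g\in\cG .
\end{equation}
The depth penalty involves at most $2\cW^2\cD$ coordinates. By the Cauchy--Schwarz inequality, $\lambda_2\DP$ is Lipschitz in the Euclidean norm with constant $L=\lambda_2\cW\sqrt{2\cD}$. The hypothesis on $\lambda_2$ says that $L\preceq\sqrt{r_n}$.

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:main}.}
In \eqref{eq:est}, compare $\hat\bv$ with the rescaling by $t$ of any $\bv\in\cK$, and let $t\downarrow0$. This gives
\begin{equation}\label{eq:basic}
\cE_n(\hat g)+\lambda_1\|\hat\ba\|_1+\lambda_2\DP(\hat\bt)\le\cE_n(g_{\bv})+\lambda_2\DP(\bt)+\eta\qquad\text{for all }\bv\in\cK .
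\end{equation}
The choice $\bv=\hat\bv$ yields $\lambda_1\|\hat\ba\|_1\le\eta$, which proves (ii).

For (i), take $\bv\in\bT$, so that $\cE(g_{\bv})=A_n$. Apply \eqref{eq:iso} to both sides of \eqref{eq:basic}, bound the difference of the depth penalties by $L\|\hat\bv-\bv\|_2$, and take the infimum over $\bT$:
\[
\tfrac12\cE(\hat g)\le\tfrac32A_n+2Z+\eta+L\Delta .
\]
By \eqref{eq:weak} and $\cE(\hat g)\le4\cB^2$, the norm $\|\Delta\|_{L^2}$ is finite. Taking expectations and using \eqref{eq:weak} again,
\begin{equation}\label{eq:quad}
\|\Delta\|_{L^2}^2\preceq r_n+\sqrt{r_n}\,\|\Delta\|_{L^2}.
\end{equation}
Hence $\E\Delta^2\preceq r_n$.\done

\noindent\textbf{Proof of Theorem~\ref{th:con}.}
Let $\bv\in\bT$. Since $g^*$ depends only on $\bx^s$, condition (C5) gives
\[
\int\cE(g_{\bv^{\bz}})\,\nu(\mathrm{d}\bz)=\int(g_{\bv}-g^*)^2\,\mathrm{d}(P_{\bX^s}\otimes\nu)\le\rho A_n .
\]
Choose $\bz$ with $\cE(g_{\bv^{\bz}})\le\rho A_n$, and compare $\hat\bv$ with $\bv^{\bz}$ in \eqref{eq:est}. The penalty of $\bv^{\bz}$ is $\lambda_1\|\ba_s\|_1+\lambda_2\DP(\bt)$, and $\|\ba_s\|_1-\|\hat\ba_s\|_1\le\sqrt d\,\|\hat\bv-\bv\|_2$. Applying \eqref{eq:iso} and taking the infimum over $\bT$ as before,
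\[
\tfrac12\cE(\hat g)+\lambda_1\|\hat\ba_c\|_1\le\tfrac32\rho A_n+2Z+\eta+(\lambda_1\sqrt d+L)\Delta .
\]
Since $\lambda_1\sqrt d+L\preceq\sqrt{r_n}$, we again obtain \eqref{eq:quad}, and so $\E\Delta^2\preceq r_n$. The right side of the last display therefore has $L^2$ norm $\preceq r_n$. The same then holds for $\lambda_1\|\hat\ba_c\|_1$.\done

\subsection*{Lemmas}

Only one lemma is needed. Its suprema are measurable because, by continuity, they may be taken over a countable dense subset of $\cK$.

\begin{lemma}\label{le:iso}
Under (C2) and (C3), the variable $Z=\sup_{g\in\cG}\{|\cE_n(g)-\cE(g)|-\frac12\cE(g)\}_+$ satisfies
\[
\|Z\|_{L^2}\preceq\frac{\log n\,\log\cN_{2n}}{n}.
\]
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{le:iso}.}
For $m\ge1$ we have $U_+\le\log m+(U-\log m)_+$. Since $u_+^2\le e^u$,
\begin{equation}\label{eq:mom}
\E e^U\le m\quad\text{implies}\quad\|U_+\|_{L^2}\le1+\log m .
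\end{equation}

\emph{Symmetrization.} Let $P$ be the law of $(\bX,Y)$, and let $P_n$ and $P_n'$ be the empirical measures of the sample and of an independent copy. For $g\in\cG$ and $\omega\in\{-1,1\}$, put
\[
q=\tfrac14(g-g^*)^2,\qquad f=\omega\{(y-g)^2-(y-g^*)^2\}+q .
\]
Because $\cE(g)=4Pq$,
\[
\omega\{\cE_n(g)-\cE(g)\}-\tfrac12\cE(g)=(P_n-P)f-(P_n+P)q .
\]
By Jensen's inequality, $\|Z\|_{L^2}\le\|V_+\|_{L^2}$, where $V=\sup_{g,\omega}\{(P_n-P_n')f-(P_n+P_n')q\}$. Write $f_i,q_i$ and $f_i',q_i'$ for the values at the $i$th observation and at its copy. Exchanging these two observations preserves the joint law, negates $f_i-f_i'$ and fixes $q_i+q_i'$. Thus, for independent uniform signs $\xi_i$, the variable $V$ has the law of $\sup_{g,\omega}n^{-1}\sum_i\{(\xi_if_i-q_i)+(-\xi_if_i'-q_i')\}$. Splitting the supremum into two identically distributed parts gives
\[
n\|Z\|_{L^2}\le2\|T_+\|_{L^2},\qquad T=\sup_{g,\omega}\sum_{i=1}^n(\xi_if_i-q_i).
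\]

\emph{Exponential moment.} Condition on the sample and put $M=4\cB+2\max_i|Y_i|$. Regard $f_i$ and $q_i$ as functions of $v_i=g(\bX_i)\in[-\cB,\cB]$. Factoring out $v_i-g^*(\bX_i)$ shows that $|f_i|\le M|v_i-g^*(\bX_i)|$, that is, $f_i^2\le4M^2q_i$. For fixed $\omega$ and $(v_1,\dots,v_n)$, the inequality $\cosh u\le e^{u^2/2}$ then gives
\[
\E_\xi\exp\Bigl\{\frac1{2M^2}\sum_i(\xi_if_i-q_i)\Bigr\}
\le\exp\sum_i\Bigl(\frac{f_i^2}{8M^4}-\frac{q_i}{2M^2}\Bigr)\le1 .
\]
Cover the vectors $(g(\bX_i))_{i\le n}$ at radius $1/n$ with at most $\cN_{2n}$ centers, clipped to $[-\cB,\cB]^n$. The derivative of $\xi_if_i-q_i$ in $v_i$ is at most $2|v_i-Y_i|+|v_i-g^*(\bX_i)|\le M$ in absolute value. Passing to the nearest center therefore changes the sum by at most $M$. Summing the last display over the centers and the two values of $\omega$,
\[
\E_\xi\exp\{(T-M)/(2M^2)\}\le2\cN_{2n}.
\]
By \eqref{eq:mom}, $(\E_\xi T_+^2)^{1/2}\le M+2M^2\{1+\log(2\cN_{2n})\}$.

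Finally, (C2) gives $\E\exp(\max_iY_i^2/K^2)\le2n$, so $\|M^2\|_{L^2}\preceq\log n$ by \eqref{eq:mom}. Taking the $L^2$ norm over the sample, we conclude that $\|T_+\|_{L^2}\preceq\log n\,\log\cN_{2n}$.\done

\subsection*{Verification of the Counterexample}

\noindent\textbf{Proof of Proposition~\ref{pr:ex}.}
The networks are $g_{\bv}(\bx)=a\,\sigma\{\bw^\top(\ba\odot\bx)+c\}+b$, and $\DP(\bt)=|a-1|+|b|$. Half-planes split $2n$ points in $O(n^2)$ ways. For each split, the vectors of network values lie in the sup-norm unit ball of a subspace of dimension at most $4$. By a volume comparison, this ball is covered by $(1+2n)^4$ balls of radius $1/n$. Thus $\log\cN_{2n}=O(\log n)$, and \eqref{eq:printed} is $O(\log^3n/n)$.

There is no noise, so $\cE_n=\cR_n\ge0$. For $0\le t\le\frac14$, define $\bv_t\in\cP_1$ by $\ba=\bw=(1,0)$, $c=-t$, $a=1$ and $b=t-\frac12$. Its network is $\max(x_1,t)-\frac12$, its depth penalty is $\frac12-t$, and its risk is $2\int_0^t(t-x)^2\,\mathrm{d}x=\frac23t^3$.

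(i) For $\bv\in\bT$, continuity gives $g_{\bv}=x_1-\frac12$ on the support of $\bX$. This function takes both values $\pm\frac12$, while $g_{\bv}-b$ never changes sign. Hence $|b|\ge\frac12$ on $\bT$. Set $t=n^{-1/4}\le\frac14$, so that $\lambda_2=t^2$ and $\eta\le t^4$.

If $\cK=\cP$, apply \eqref{eq:basic} at $\bv_t$, divide by $\lambda_2$ and take expectations:
\[
\E|\hat b|\le\tfrac23t+(\tfrac12-t)+t^2\le\tfrac12-\tfrac{t}{12}.
\]
Therefore $\E\Delta\ge t/12$.

If $\cK=\cP_1$ and $\lambda_1=\lambda_2$, the penalty is $t^2F$, where $F=\|\ba\|_1+|a-1|+|b|$ is $2$-Lipschitz. On $\bT$, matching slopes gives $a\alpha_1w_1=1$, and so $F\ge|a|^{-1}+|a|-1+\frac12\ge\frac32$. Since $F(\bv_t)=\frac32-t$, the same computation applied to \eqref{eq:est} gives $\E F(\hat\bv)\le\frac32-\frac{t}{12}$. Therefore $\E\Delta\ge t/24$. In both cases $\E\Delta^2\ge t^2/576$.

(ii) The objective equals $\lambda_2/2$ at $\bv_0$, so we may restrict to $a>0$ and $|b|\le\frac12$. Absorbing $a$ and $\ba$ into $(\bw,c)$ does not increase it, so we may also take $a=1$ and $\ba=(1,1)$. The constraint $\|g_{\bv}\|_\infty\le1$ then says that $\bw^\top\bx+c+b\le1$ at the four corners of the square. Thus $(\bw,c,b)$ ranges over a polyhedron.

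The map from $(\bw,c,b)$ to $(g_{\bv}(\bX_1),\dots,g_{\bv}(\bX_n),b)$ is linear on each of finitely many polyhedral pieces. Its image is a bounded finite union of polyhedra, hence compact. The objective is a continuous function on this image and attains its minimum. The problem is semialgebraic, so a minimizer can be selected measurably.

(iii) By \eqref{eq:basic} with $\eta=0$, an exact minimizer has $\hat\ba=\bm{0}$, so $\hat g$ is constant. Applying \eqref{eq:basic} at $\bv_0$ then gives $n^{-1}\sum_i(Y_i-\bar Y)^2\le\cR_n(\hat g)\le\lambda_2/2$. The left side converges in probability to $\operatorname{Var}(Y)>0$, while $\lambda_2\to0$.\done

\end{document}
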